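# Optimal Control without Bellman Completeness: A Sharp Margin Threshold and the Number of Occupancy Refreshes

Claude

*Autonomous unpublished manuscript*

## Abstract

Occupancy-reweighted fitted $Q$-iteration (FQI) can learn the optimal $Q$-function without Bellman completeness. Its guarantee for unregularized control requires $\alpha(1+\beta/2)>1$, where $\alpha$ is a norm-interpolation exponent of the fitted class and $\beta$ is the action-gap margin exponent. We show that this inequality marks an information-theoretic threshold. Write it as $q>1$, where $q=\alpha\beta/(2-2\alpha)$, and let $H$ be the effective horizon. We consider learners that sample from $K$ adaptively chosen discounted occupancies. If regression over the class has error $\varepsilon$, then for large $H$ the best exponent $x$ for which error $\varepsilon^x$ is achievable satisfies

$$x\asymp\min\Big\{1,\ \frac{1+q+\dots+q^{K-1}}{H}\Big\}.$$

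For $q>1$, reaching the regression exponent takes exactly $\log H/\log q+O(1)$ occupancies, with no annealing or warm start. For $q=1$, each fixed exponent in $(0,1)$ takes $\Theta(H)$ occupancies. For $q<1$, the exponent stays below one however many are used. The lower bounds hold for convex classes, two actions, known dynamics, and full trajectories. A separate example shows that the hard continuation of annealed FQI fails whenever $q\le1$, even with bounded occupancy ratios and realizability at every temperature.

## 1 Introduction

Value-based reinforcement learning tries to reduce control to regression. The reduction is well understood when the fitted class is closed under Bellman updates. When the class is only known to contain the optimal $Q$-function $Q^\star$, control can be much harder than regression (Weisz et al., 2021; Foster et al., 2022).

Van der Laan and Kallus (2025a) give conditions under which the reduction survives. Their method weights each regression by a discounted occupancy, lowers the temperature of a soft Bellman operator in stages, and then switches to hard FQI. The hard phase refreshes the occupancy after every update, and their bound reaches regression accuracy $\varepsilon$ after order $H\log(1/\varepsilon)$ refreshes. The analysis uses an interpolation inequality with exponent $\alpha$, a margin condition with exponent $\beta$, and the *compatibility condition*

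$$\alpha\Big(1+\frac\beta2\Big)>1,\qquad\text{equivalently}\qquad q:=\frac{\alpha\beta}{2(1-\alpha)}>1. \tag{1}$$

In their proof, (1) makes several remainder terms superlinear. We ask whether another algorithm could dispense with (1), and how many refreshes are really needed.

Both answers are governed by $q$. Suppose $Q^\star$ is known to uniform accuracy $\delta$. The optimal action is then in doubt only on a set of mass about $\delta^\beta$. An error of height $\delta'$ hidden on that set has $L^2$ norm about $\delta'\delta^{\beta/2}$, and interpolation permits such an error only if $\delta'\lesssim\delta^q$. One refresh should therefore improve $\delta$ to $\delta^q$. Randomizing on the doubtful set gains a further factor $\varepsilon^{\Theta(1/H)}$. We prove that this progress is achievable and that no learner can make more.

**Contributions.** We establish three results.

1. **A lower bound for every learner.** With $K$ refreshes, the error exponent is $O((1+q+\dots+q^{K-1})/H)$. If $q<1$, even a fully adaptive learner misses the regression rate by a polynomial factor.

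2. **A matching upper bound.** A Bellman tournament attains an exponent of the same order for every $q$ and $K$. For $q>1$ it reaches the regression rate with a number of refreshes independent of $\varepsilon$. It assumes nothing about soft $Q$-functions.

3. **Failure of hard FQI at the boundary.** For the algorithm of van der Laan and Kallus, the inequality in (1) cannot be relaxed even to an equality. The example has bounded occupancy ratios for all policies.

The first two results concern learners that sample directly from the occupancies they choose. Section 2.2 relates this model to offline reweighting.

### 1.1 Related Work

**Margin conditions.** Margin conditions are normally used to turn estimation error into smaller decision error (Audibert and Tsybakov, 2007; Farahmand, 2011; Hu et al., 2021). Kolomeytsev (2026) proves sharpness of a one-step bound of this kind. Here the margin determines how well $Q^\star$ can be estimated at all. For linear $Q^\star$, a uniform gap makes learning tractable with a generative model (Du et al., 2020), but not from a fixed initial distribution (Wang et al., 2021). We know of no earlier lower bound that identifies a critical margin exponent for learning under realizability.

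**Lower bounds under realizability.** Weisz et al. (2021, 2022) and Wang et al. (2021) make the learner guess a hidden parameter repeatedly, while shrinking the value or probability of later guesses. We borrow this design, together with the use of low-degree polynomials on a hypercube (Weisz et al., 2022; Kane et al., 2022). Those statistical lower bounds use growing action sets. We need two actions, a fixed discount, and a way to store one instance's secret inside another, so Appendix B builds its own component. It rewards truthful reports, as in Azar and Micali (2012), and uses the random-price device of Becker et al. (1964).

**Limited adaptivity.** Geometric sums appear in the rate exponents of batched bandits (Perchet et al., 2016; Jiang and Ma, 2024). Huang et al. (2022) and Johnson et al. (2024) bound the number of batches needed in linear reinforcement learning in terms of horizon and dimension. Our chain of secrets is a form of pointer chasing (Nisan and Wigderson, 1993), with scales set by $\alpha$ and $\beta$.

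**Tournaments and weighted norms.** Pairwise Bellman comparisons are due to Xie and Jiang (2021). Our quadratic test adapts the penalized tournament of van der Laan et al. (2026) and uses the occupancy contraction of van der Laan and Kallus (2025b). We combine it with an $L^p$ test for large $p$ (compare Munos, 2007; Yang et al., 2026) and with sampling on a disagreement set (Cohn et al., 1994).

## 2 Preliminaries

### 2.1 Hard Control with a Restart Distribution

We work with a discounted Markov decision process (MDP) on a standard Borel state space, with actions $\{+,-\}$. The transition kernel is $P$, and rewards satisfy $|R|\le1$ and have mean $\bar r$. The discount is $\gamma\in(0,1)$, and $H:=1/(1-\gamma)$. Put

$$V_f(s):=\max_af(s,a),\qquad \mathcal Tf:=\bar r+\gamma PV_f.$$

Let $Q^\star$ be the fixed point of $\mathcal T$ and $\pi^\star$ its greedy policy. Ties are always broken toward $+$. The action gap is $G(s):=|Q^\star(s,+)-Q^\star(s,-)|$.

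The restart distribution $\nu$ draws a state from $\nu_0$ and an action uniformly. For a policy $\pi$ with state-action kernel $P_\pi$, the occupancy $\mu_\pi$ solves

$$\mu_\pi=(1-\gamma)\nu+\gamma\mu_\pi P_\pi.$$

Let $\xi_\star$ be the state marginal of $\mu_{\pi^\star}$. We write $\mu[f]$ for $\int f\,d\mu$, and $\operatorname{Reg}(\pi):=\nu_0[V^{\pi^\star}-V^\pi]$ for the regret. Fix $\alpha\in(0,1)$ and $\beta>0$. We use four conditions.

**C1) Function class.** $\mathcal F$ is convex, compact in the supremum norm, and uniformly bounded by $H$.

**C2) Realizability.** $Q^\star\in\mathcal F$.

**C3) Interpolation.** $\|f-g\|_\infty\le C_0\|f-g\|_{2,\nu}^\alpha$ for all $f,g\in\mathcal F$.

**C4) Margin.** $\xi_\star\{G\le u\}\le C_Gu^\beta$ for all $u>0$.

Up to normalization, these are Conditions C1, H1, C3, and H2 of van der Laan and Kallus (2025a), with a uniform reference policy and with (1) removed.

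### 2.2 Refreshes and the Minimax Exponent

A learner with *$K$ refreshes* knows $\mathcal F$ and $\nu$ and acts in $K$ rounds. In each round it uses past data to choose a policy $\pi$. It then receives $n$ independent transitions $(S,A,R,S')$ with $(S,A)\sim\mu_\pi$.

Occupancy weighting is meant to imitate this kind of access. Given an exact occupancy ratio bounded by $B_w$, rejection sampling produces one such transition from $B_w$ offline transitions on average. Our upper bound therefore applies offline when exact bounded ratios are available. The lower bound grants the samples directly, so its difficulty is not caused by ratio estimation.

Let $N(\varepsilon)$ be the size of a smallest supremum-norm $\varepsilon$-net $\mathcal F_\varepsilon\subseteq\mathcal F$. Call $\varepsilon\in(0,1/2]$ a *regression radius* for $(\mathcal F,n)$ if

$$\log N(\varepsilon)+\log(1/\varepsilon)\le n\varepsilon^2. \tag{2}$$

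This is the usual entropy condition under which ordinary regression attains $L^2$ error $O(\varepsilon)$.

An exponent $x\in[0,1]$ is *achievable with $K$ refreshes* if, for every $(C_0,C_G)$, there is a constant $C$ with the following property. For every $(\mathcal F,\nu,n,\varepsilon)$ satisfying (2), some learner returns $\widehat Q$ with

$$\Pr\{\|\widehat Q-Q^\star\|_{2,\nu}\le C\varepsilon^x\}\ge3/4$$

in every MDP satisfying C1–C4. Let $x_K^\star=x_K^\star(\gamma,\alpha,\beta)$ be the supremum of the achievable exponents. Finally, set

$$\Sigma_K:=1+q+\dots+q^{K-1}.$$

## 3 An Occupancy-Refreshed Bellman Tournament

Suppose that $f$ and $g$ have the same greedy action outside a set $U$ of states. Let $\pi$ take that action outside $U$ and act uniformly on $U$. Lemma S1 shows that, for $p\ge2$,

$$\mu_\pi\big[|\mathcal Tf-\mathcal Tg|^p\big]\le\gamma^{p-1}\mu_\pi\big[(1+\mathbf 1_U)|f-g|^p\big]. \tag{3}$$

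For $p=2$ this is a contraction up to an error on $U$. For $p=3H$ it is a contraction whatever $U$ is. The method tests both values of $p$.

Set $b:=1/(18H)$ and $\mathcal V_0:=\mathcal F_\varepsilon$. Round $j=1,\dots,K$ has two steps.

**Refresh.** Let $U_j$ be the set of states at which the greedy actions of the members of $\mathcal V_{j-1}$ are not all equal. Let $\pi_j$ act uniformly on $U_j$ and take the common action elsewhere. Draw $n$ transitions from $\mu_{\pi_j}$.

**Elimination.** For $f,g\in\mathcal V_{j-1}$, write $\Delta=f-g$. Let $D_p(f,g)$ be the sample mean of

$$Y:=\operatorname{sgn}(\Delta)|\Delta|^{p-1}\{f(S,A)-R-\gamma V_f(S')\}-b|\Delta|^p,$$

with $\Delta$ evaluated at $(S,A)$. Keep $f$ in $\mathcal V_j$ if

$$D_p(f,g)\le600H^3\varepsilon^2\|\Delta\|_\infty^{p-2}\qquad\text{for all }g\in\mathcal V_{j-1},\ p\in\{2,3H\}.$$

The output $\widehat Q$ is any member of $\mathcal V_K$. If some $\mathcal V_j$ is empty, the output is arbitrary.

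Define

$$\lambda:=\frac{2}{(3H-2)(1-\alpha)},\qquad x_0:=0,\qquad x_j:=\min\Big\{1,\frac{\lambda+qx_{j-1}}{1+\lambda}\Big\}. \tag{4}$$

**Theorem 1 (Rate after $K$ refreshes).** *Assume C1–C4 and (2). With probability at least $1-K\varepsilon$,*

$$\|\widehat Q-Q^\star\|_{2,\nu}\le C\varepsilon^{x_K},$$

*where $C$ depends only on $(\gamma,\alpha,\beta,C_0,C_G,K)$.*

The term $\lambda\asymp1/H$ comes from the $L^{3H}$ test. It lifts the exponent away from zero, which removes the need for a warm start. The factor $q$ comes from the quadratic test. The greedy policy of $\widehat Q$ has regret at most $2H\|\widehat Q-Q^\star\|_\infty=O(\varepsilon^{\alpha x_K})$.

## 4 Lower Bounds

### 4.1 A Lower Bound for Every Learner

For the lower bound we strengthen the learner. Each sample is now an infinite trajectory started from $\nu_0$, under a policy that may depend on that trajectory's history. A transition from $\mu_\pi$ can be read off such a trajectory at a geometric time. The learner returns an estimate $\widehat Q$ and a stationary policy $\widehat\pi$.

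**Theorem 2 (Limits of adaptive occupancy sampling).** *Let $H\ge10^4$. There is a constant $C_\star$, depending continuously on $(\alpha,\beta)$ alone, such that the following holds in each of cases (a) and (b) below.*

*There is a sequence of tuples $(\mathcal F,\nu,n,\varepsilon)$ satisfying (2), with $\varepsilon\to0$. Each comes with finitely many MDPs that share one transition kernel and satisfy C1–C4 with $C_0=2$ and $C_G=2^{1+\beta}$. For every learner there is one of these MDPs in which, with probability at least $1/2$,*

$$\|\widehat Q-Q^\star\|_{2,\nu}\ge\varepsilon^x\qquad\text{and}\qquad\operatorname{Reg}(\widehat\pi)\ge\varepsilon^{2x}.$$

*(a) $K\ge1$ is fixed, the learner uses $K$ rounds of $n$ trajectories, and $x=C_\star\Sigma_K/H$.*

*(b) $q<1$, the learner uses up to $n\varepsilon^{-\zeta}$ trajectories and may change policy after each one, and*

$$x=\frac{C_\star}{C_\star+(1-q)H}<1.$$

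*Here $\zeta>0$ depends only on $(\gamma,\alpha,\beta)$.*

The hard instance is a chain of locks. A lock reveals almost nothing until the learner plays approximately its secret key. Its rewards then reveal the key of the next lock. The margin allows a lock with values of size $h$ to have restart mass about $h^\beta$. Interpolation then allows it to store the key of a lock with values of size about $h^q$. The learner can open only one more lock per round. If $q<1$, then $h^q>h$, so a lock can store its own key and adaptivity does not help.

### 4.2 The Minimax Exponent

**Theorem 3 (Sharp threshold and refresh complexity).** *Let $H\ge10^4$. There is $c=c(\alpha)>0$ such that, for every $K\ge1$,*

$$c\min\{1,\Sigma_K/H\}\le x_K^\star\le\min\{1,C_\star\Sigma_K/H\}.$$

*Moreover, the following hold, with asymptotics taken as $H\to\infty$ for fixed $(\alpha,\beta)$.*

*(i) If $q>1$, then $x_K^\star=1$ for some finite $K$. The least such $K$ is $\log H/\log q+O(1)$.*

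*(ii) If $q=1$, then $x_K^\star\to1$ as $K\to\infty$. For fixed $x\in(0,1)$, the least $K$ with $x_K^\star\ge x$ is $\Theta(H)$.*

*(iii) If $q<1$, then*

$$\frac{\lambda}{\lambda+1-q}\le\sup_Kx_K^\star\le\frac{C_\star}{C_\star+(1-q)H}.$$

Thus, at every fixed $H\ge10^4$, the regression exponent can be approached if and only if $\alpha(1+\beta/2)\ge1$. The constant $10^4$ is not optimized. Short horizons behave differently: for $\gamma<1/2$, (3) already gives a global $L^2$ contraction under the uniform policy.

### 4.3 Hard FQI Continuation under Bounded Ratios

Let $\pi_Q$ be the greedy policy of $Q$, and let $\Pi^\mu_{\mathcal F}$ be the $L^2(\mu)$ projection onto $\mathcal F$. The population hard continuation of van der Laan and Kallus (2025a) is

$$Q_{k+1}=\Pi_{\mathcal F}^{\mu_{\pi_{Q_k}}}\mathcal TQ_k. \tag{5}$$

Let $Q_\tau^\star$ be the soft-optimal $Q$-function. It is obtained by replacing $V_f(s)$ with $\tau\log\{\frac12\sum_ae^{f(s,a)/\tau}\}$ in the Bellman equation.

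**Theorem 4 (Failure at and below the threshold).** *Let $\gamma\in(0,1)$ and $q\le1$. There are a countable MDP, a restart distribution, and a class satisfying C1–C4 such that:*

*(i) $Q_\tau^\star\in\mathcal F$ for every $\tau>0$;*

*(ii) $d\mu_\pi/d\nu$ is bounded uniformly over all policies;*

*(iii) for every $\tau>0$, the iteration (5) started at $Q_\tau^\star$ stays a positive $L^2(\nu)$ distance from $Q^\star$.*

Since $Q_\tau^\star\to Q^\star$ uniformly as $\tau\downarrow0$, no neighborhood of $Q^\star$ is a contraction region. Exact annealing to an arbitrarily small switch temperature does not repair this.

## 5 Discussion

When occupancies can be sampled, the compatibility condition (1) locates the boundary of what any algorithm can achieve under C1–C4. Above the boundary, the regression rate needs neither annealing nor frequent refreshes. Below it, the regression rate is out of reach at long horizons.

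These conclusions have limits. The tournament enumerates a net, and its constants may be exponential in $H$, so it is not a practical replacement for FQI. The exponent is a worst case over classes satisfying C3, and a particular smoothness class may be easier. The instances in Theorem 2 do not have uniformly bounded occupancy ratios. Under bounded ratios we prove failure only for the iteration (5), and the minimax number of ratio fits in that setting remains open.

---

Appendix A analyzes the tournament. Appendix B constructs the locks and proves the lower bound. Appendix C combines the two bounds, and Appendix D gives the example for hard FQI.

## A Proof of the Upper Bound

Write $\psi_p:=\operatorname{sgn}(\Delta)|\Delta|^{p-1}$, where $\Delta=f-g$.

**Lemma S1 (Coercivity in two norms).** *Let $f,g,U,\pi$ be as in the first paragraph of Section 3, and let $\mu=\mu_\pi$. Then (3) holds. Moreover, for $p\in\{2,3H\}$,*

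$$\mu\big[\psi_p\{\Delta-(\mathcal Tf-\mathcal Tg)\}\big]\ge3b\,\mu[|\Delta|^p]-\mathbf 1\{p=2\}\,\mu[\mathbf 1_U\Delta^2].$$

*Proof.* Outside $U$, the difference $V_f-V_g$ equals $\Delta$ at the common action. On $U$, we have $|V_f-V_g|^p\le\sum_a|\Delta(\cdot,a)|^p$. Hence

$$|V_f-V_g|^p(s)\le\{1+\mathbf 1_U(s)\}\sum_a\pi(a\mid s)|\Delta(s,a)|^p.$$

Jensen's inequality and $\gamma\mu P_\pi\le\mu$ give (3).

Young's inequality gives $|\psi_p||\mathcal Tf-\mathcal Tg|\le\frac{p-1}p|\Delta|^p+\frac1p|\mathcal Tf-\mathcal Tg|^p$. The left side of the claim is therefore at least

$$\frac1p\Big\{\mu[|\Delta|^p]-\gamma^{p-1}\mu[(1+\mathbf 1_U)|\Delta|^p]\Big\}.$$

For $p=2$, use $(1-\gamma)/2\ge3b$. For $p=3H$, use $2\gamma^{p-1}\le2e^{-2}<1/2$ and $1/(2p)=3b$. ∎

**Lemma S2 (Mass of the doubtful set).** *If $\pi=\pi^\star$ outside a set $B$ of states, then $\mu_\pi[\mathbf 1_B]\le H\xi_\star(B)$.*

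*Proof.* Start from $\nu$, and let $T\ge0$ be the first time the state lies in $B$. The law of $T$ is the same under both policies. Moreover, $\mu_\pi[\mathbf 1_B]\le\mathbb E\gamma^T$ and $\xi_\star(B)\ge(1-\gamma)\mathbb E\gamma^T$. ∎

*Proof of Theorem 1.* Fix $f^\circ\in\mathcal F_\varepsilon$ with $\|f^\circ-Q^\star\|_\infty\le\varepsilon$. Condition on the data before round $j$. Write $\mu=\mu_{\pi_j}$, $U=U_j$, and $W=\|\Delta\|_\infty^{p-2}$, with $W=1$ when $p=2$.

**Concentration.** We have $|Y|\le3H|\Delta|^{p-1}$. Hence $|Y|\le6H^2W$ and $\mathbb EY^2\le9H^2W\mu[|\Delta|^p]$. By Bernstein's inequality, with probability at least $1-2e^{-3n\varepsilon^2}$,

$$|D_p(f,g)-\mathbb EY|\le\sqrt{54H^2W\varepsilon^2\mu[|\Delta|^p]}+24H^2W\varepsilon^2\le\frac b2\mu[|\Delta|^p]+510H^3W\varepsilon^2.$$

There are at most $2N(\varepsilon)^2$ triples $(f,g,p)$. By (2), all these bounds hold except with probability $4\varepsilon^3\le\varepsilon$. We work on the event that they hold in all $K$ rounds.

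Since $\|f^\circ-\mathcal Tf^\circ\|_\infty\le2\varepsilon$ and $2\varepsilon|\Delta|\le\frac b2\Delta^2+36H\varepsilon^2$, we also have

$$\big|\mu[\psi_p(f^\circ-\mathcal Tf^\circ)]\big|\le\frac b2\mu[|\Delta|^p]+36HW\varepsilon^2.$$

Now $\mathbb EY=\mu[\psi_p(f-\mathcal Tf)]-b\mu[|\Delta|^p]$. The last two displays give $D_p(f^\circ,g)\le600H^3W\varepsilon^2$, so $f^\circ$ is never eliminated.

**One round.** Let $f\in\mathcal V_j$ and take $g=f^\circ$. Decompose

$$f-\mathcal Tf=\{\Delta-(\mathcal Tf-\mathcal Tf^\circ)\}+(f^\circ-\mathcal Tf^\circ).$$

Lemma S1, the two bounds above, and the survival of $f$ give

$$b\,\mu[|\Delta|^p]\le1200H^3W\varepsilon^2+\mathbf 1\{p=2\}\,\mu[\mathbf 1_U\Delta^2]. \tag{S1}$$

From here on, $\lesssim$ hides constants of the kind allowed in the theorem. Put $\omega:=2/(3H)$. Hölder's inequality and (S1) with $p=3H$ give

$$\mu[\mathbf 1_U\Delta^2]\le\mu[|\Delta|^{3H}]^{\omega}\mu[\mathbf 1_U]^{1-\omega}\lesssim\varepsilon^{2\omega}\big(\|\Delta\|_\infty^2\,\mu[\mathbf 1_U]\big)^{1-\omega}.$$

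Let $E:=\|\Delta\|_{2,\mu}$. Since $\mu\ge\nu/H$, Condition C3 gives $\|\Delta\|_\infty\lesssim E^\alpha$. Then (S1) with $p=2$ yields

$$E\lesssim\varepsilon+\varepsilon^\omega\big(E^\alpha\mu[\mathbf 1_U]^{1/2}\big)^{1-\omega}. \tag{S2}$$

**Induction.** We claim that $\|f-Q^\star\|_{2,\nu}\lesssim\varepsilon^{x_j}$ for all $f\in\mathcal V_j$. Boundedness gives the case $j=0$.

Assume the claim for $j-1$. By C3, all members of $\mathcal V_{j-1}$ are uniformly within some $\delta\lesssim\varepsilon^{\alpha x_{j-1}}$ of $Q^\star$. Outside $B=\{G\le2\delta\}$, their greedy actions all equal $\pi^\star$. Thus $U\subseteq B$, and Lemma S2 with C4 gives $\mu[\mathbf 1_U]\lesssim\varepsilon^{\alpha\beta x_{j-1}}$.

By (S2), either $E\lesssim\varepsilon$ or

$$E^{\,\omega+(1-\omega)(1-\alpha)}\lesssim\varepsilon^{\,\omega+(1-\omega)\alpha\beta x_{j-1}/2}.$$

Dividing both exponents by $(1-\omega)(1-\alpha)$ turns this into $E^{1+\lambda}\lesssim\varepsilon^{\lambda+qx_{j-1}}$. In both cases $E\lesssim\varepsilon^{x_j}$. Finally, $\|f-Q^\star\|_{2,\nu}\le\sqrt H\,E+\varepsilon$, which proves the claim. ∎

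## B Proof of the Lower Bound

Throughout this appendix, $\gamma,\alpha,\beta,K$ are fixed and the key length $m$ is sufficiently large. Identify the actions with $\pm1$. Put

$$L:=\log(1/\gamma),\qquad M:=\lfloor\gamma^{-2m}\rfloor,\qquad\theta:=m/M,\qquad\eta:=\frac1{20m},$$

$$\kappa:=\gamma^m(1+\theta)^2,\qquad\rho:=\frac{16\theta}{\gamma^2\kappa\eta},\qquad\Lambda:=\gamma^{-16m}.$$

Both $\theta$ and $\rho=O(m^2\gamma^m)$ tend to zero. We may therefore assume $\theta\le1/10$, $\kappa\le1$, and $\rho\le1/2$. Since $H\ge10^4$, we have $L\le2/H$ and $\Lambda^4\le e^{m/100}$.

### B.1 A Low-Dimensional Similarity Score

**Lemma S3 (Sampling sets).** *There are sets $I_1,\dots,I_M\subseteq[m]$ of size at most $r:=\lceil7Lm\rceil$ such that every subset of $[m]$ of size at least $m/4$ is disjoint from fewer than $m$ of them.*

*Proof.* Form each $I_j$ from $r$ independent uniform draws. A fixed set of size at least $m/4$ misses $I_j$ with probability at most $(3/4)^r\le\gamma^{2m}\le1/M$. It therefore misses $m$ or more of the sets with probability at most $\binom MmM^{-m}\le1/m!<2^{-m}$. A union bound completes the proof. ∎

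For a guess $v$ and a key $z$ in $\{\pm1\}^m$, define

$$t(v,z):=\frac1M\sum_{j=1}^M\mathbf 1\{v_{I_j}=z_{I_j}\},\qquad\ell(v,z):=1-\frac{|\{i:v_i\ne z_i\}|}{2m},\qquad\Psi:=\ell\,(t+\theta)^2.$$

If $t(v,z)>\theta$, then $v$ and $z$ differ in fewer than $m/4$ coordinates. For fixed $v$ and uniform $z$, Hoeffding's inequality gives

$$\Pr\{t(v,z)>\theta\}\le e^{-m/8}. \tag{S3}$$

Let $\mathcal J$ consist of all subsets of the sets $\{i\}\cup I_j\cup I_{j'}$. Write $\chi_J(z):=\prod_{i\in J}z_i$, and let $\mathcal E$ be the span of $\{\chi_J:J\in\mathcal J\}$. Every function of $z_J$ with $J\in\mathcal J$ lies in $\mathcal E$. The dimension of $\mathcal E$ is

$$d:=|\mathcal J|\le mM^22^{2r+1}\le8m\,e^{(4+14\log2)Lm}\le\gamma^{-14m}.$$

Consequently, for large $m$,

$$4d\le\Lambda,\qquad\frac{\gamma\kappa\eta}{2d}\ge\frac1\Lambda. \tag{S4}$$

### B.2 One Lock

A lock has a known *height* $h\in(0,1/4]$, a hidden *key* $z\in\{\pm1\}^m$, and a hidden *payload* $y\in[-1,1]$.

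A *task* is a triple $\phi=(J,\phi_0,\phi_1)$. Here $J\in\mathcal J$, and $\phi_0,\phi_1:\{\pm1\}^m\to[-1,1]$ depend only on the coordinates in $J$. Its multiplier is

$$g_\phi(v):=1+\eta\{\phi_0(v)+y\phi_1(v)\}\in[1-2\eta,1+2\eta].$$

Within a task, the agent writes a guess one bit at a time. It writes the coordinates in $J$ first and then the others, each group in increasing order. A partial guess $u$ has length $|u|<m$, and a full guess is denoted $v$.

Rewards take the values $\pm1$, with the means listed below. Write $\operatorname{pen}(a):=-\frac12\mathbf 1\{a=-\}$.

| State | Mean reward | Next state |
|---|---|---|
| entry $[\phi]$ | $\operatorname{pen}(a)$ | $(\phi,\emptyset)$ |
| write $(\phi,u)$ | $0$ | $(\phi,ua)$ |
| check $(\phi,v)$ | $\operatorname{pen}(a)+hg_\phi(v)\,\ell(v,z)\{t(v,z)-\theta\}_+^2$ | with probability $\rho$, $(\phi,v,c)$ with $c\sim\mathrm{Unif}[-\theta,\theta]$; otherwise $\bot$ |
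| offer $(\phi,v,c)$, $a=-$ | $0$ | $\bot$ |
| offer $(\phi,v,c)$, $a=+$ | $-\gamma\kappa h$ | $(\phi',\emptyset)$ |
| sink $\bot$ | $\operatorname{pen}(a)$ | $\bot$ |

To generate the new task $\phi'$, draw $i\in[m]$ and $j\in[M]$ independently and uniformly. Then set

$$\psi(v'):=\big(1-\tfrac12\mathbf 1\{v_i'\ne v_i\}\big)\big(\mathbf 1\{v'_{I_j}=v_{I_j}\}-c\big),$$

$$\phi':=\Big(\{i\}\cup I_j,\ \tfrac14\{1+\eta\phi_0(v)\}\psi,\ \tfrac14\eta\phi_1(v)\psi\Big).$$

This is a valid task because $|\psi|\le2$. By construction,

$$\mathbb E_{i,j}\,g_{\phi'}(z)=1+\frac\eta4\,g_\phi(v)\,\ell(v,z)\{t(v,z)-c\}. \tag{S5}$$

All mean rewards lie in $[-1/2,1/2]$, and the transitions do not involve $(z,y)$. The hidden parameters enter only through the second term of the check reward, which we call the *prize*. The prize lies in $[0,2h]$ and vanishes unless $t(v,z)>\theta$. Under any policy, the expected number of check visits is at most $1/(1-\rho)\le2$.

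**Lemma S4 (Optimal values of a lock).**

*(i) $Q^\star([\phi],a)=\operatorname{pen}(a)+\gamma\kappa h\,g_\phi(z)$.*

*(ii) For each pair $(s,a)$ there are a constant $c_0$ and functions $F_0,F_1\in\mathcal E$, bounded by $2$, such that $Q^\star(s,a)=c_0+h\{F_0(z)+yF_1(z)\}$ for all $(z,y)$.*

*(iii) From an entry state, after either first action, the optimal policy visits only states with $G\ge h/\Lambda$.*

*Proof.* Let $\bar u$ denote $u$ completed with the remaining bits of $z$. We claim that $Q^\star$ is given by (i) and by

$$\begin{aligned}
Q((\phi,u),a)&=h\gamma^{m-|u|}g_\phi(\overline{ua})\,\Psi(\overline{ua},z),\\
Q((\phi,v),a)&=\operatorname{pen}(a)+hg_\phi(v)\,\Psi(v,z),\\
Q((\phi,v,c),a)&=\mathbf 1\{a=+\}\,\tfrac14\gamma\kappa\eta h\,g_\phi(v)\,\ell(v,z)\{t(v,z)-c\},\\
Q(\bot,a)&=\operatorname{pen}(a).
\end{aligned}$$

This function is bounded, so it suffices to verify the Bellman equation. The equation at the sink is immediate.

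*Write and entry states.* Changing one correct bit to an incorrect one does not increase $t$. It multiplies $\ell$ by at most $1-1/(2m)$. It multiplies $g_\phi$ by at most $(1+2\eta)/(1-2\eta)\le1+1/(4m)$. The incorrect action therefore has at most $1-1/(4m)$ times the value of the correct one. Hence

$$V_Q(\phi,u)=h\gamma^{m-|u|}g_\phi(\bar u)\Psi(\bar u,z),\qquad V_Q(\phi,\emptyset)=\kappa h\,g_\phi(z).$$

Together with $V_Q(\phi,v)=hg_\phi(v)\Psi(v,z)$, these give the equation at write and entry states.

*Offer states.* Action $-$ has value zero. Action $+$ has backed-up value $-\gamma\kappa h+\gamma\kappa h\,\mathbb Eg_{\phi'}(z)$, which matches the claim by (S5).

*Check states.* For $t\ge0$ and $c\sim\mathrm{Unif}[-\theta,\theta]$,

$$4\theta\,\mathbb E(t-c)_+=2\int_{-\theta}^\theta(t-c)_+\,dc=(t+\theta)^2-(t-\theta)_+^2.$$

Since $\gamma\rho\cdot\gamma\kappa\eta/4=4\theta$, the discounted continuation value is $hg_\phi(v)\,\ell\,\{(t+\theta)^2-(t-\theta)_+^2\}$. Adding the prize gives $hg_\phi(v)\Psi$. Thus $Q=Q^\star$, and (i) follows.

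For (ii), each formula is affine in $y$, and the coefficients $F_0,F_1$ are bounded by $(1+\eta)(1+\theta)^2\le2$. It remains to show that they lie in $\mathcal E$. At entry states, and at write states with $|ua|\le|J|$, they depend only on $z_J$. At the other write states, and at check and offer states, the factor $g_\phi$ does not depend on $z$. The remaining factor is an average over $(i,j,j')$ of functions of $z_{\{i\}\cup I_j\cup I_{j'}}$.

For (iii), the optimal policy writes $z$ in every task. Its gaps are $1/2$ at entry, check, and sink states. They are at least $\kappa h/(5m)$ at write states. At offer states it has $t=\ell=1$, so the gap is at least $\gamma\kappa\eta h/5$. All of these exceed $h/\Lambda$ for large $m$. ∎

### B.3 Chains of Locks

Put

$$\sigma:=q+\frac{1+\alpha}{1-\alpha},\qquad C_\star:=640\,(1+\beta/2)(1+\sigma)(1+q+q^2).$$

**Case (a).** There are levels $k=0,\dots,K+1$, with keys $z_k$. The key $z_0$ is fixed, and the MDPs are indexed by $\mathbf z=(z_1,\dots,z_{K+1})$. Set

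$$h_k:=\Lambda^{-\sigma\Sigma_{k+1}},\qquad w_k:=(h_k/\Lambda)^\beta\qquad(0\le k\le K+1).$$

Level $k$ consists of $d$ disjoint locks indexed by $J'\in\mathcal J$. Each has height $h_k$ and key $z_k$. For $k\le K$, lock $J'$ has payload $(h_{k+1}/h_k)\chi_{J'}(z_{k+1})$. On the last level all payloads are zero.

The distribution $\nu_0$ gives mass $w_k$ to level $k$. It spreads this mass evenly over $2d^2$ entry states: in each lock, those with tasks $(J,\chi_J,0)$ and $(J,0,\chi_J)$ for $J\in\mathcal J$. All remaining mass is placed on a sink.

Since $h_{k+1}=\Lambda^{-\sigma}h_k^q$, we have

$$h_{k+1}^{1-\alpha}=w_k^{\alpha/2}\Lambda^{-1-\alpha}. \tag{S6}$$

**Case (b).** There is a single level, with an unknown key and zero payloads. Its height is $h:=\Lambda^{-\sigma/(1-q)}$ and its mass is $w:=(h/\Lambda)^\beta$. Then (S6) holds with $(h,w)$ in place of $(h_{k+1},w_k)$.

In both cases, let $\mathcal F$ be the convex hull of the optimal $Q$-functions $Q^\star_{\mathbf z}$. Conditions C1 and C2 then hold.

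**Lemma S5 (Margin and interpolation).** *Both families satisfy C3 with $C_0=2$ and C4 with $C_G=2^{1+\beta}$.*

*Proof.* Consider case (a). Trajectories never move between levels. For $u<1/2$, Lemma S4(iii) gives

$$\xi_\star\{G\le u\}\le\sum_{k:\,h_k/\Lambda\le u}w_k\le2u^\beta,$$

because $w_{k+1}\le w_k/2$ for large $m$. For $u\ge1/2$, the bound in C4 exceeds one.

Any $\Delta\in\mathcal F-\mathcal F$ can be written as $\sum_{\mathbf z}c_{\mathbf z}Q^\star_{\mathbf z}$ with $\sum c_{\mathbf z}=0$ and $\sum|c_{\mathbf z}|\le2$. Define

$$A_k:=\max_{J\in\mathcal J}\Big|\sum_{\mathbf z}c_{\mathbf z}\chi_J(z_k)\Big|,\qquad B_k:=\max_{J,J'\in\mathcal J}\Big|\sum_{\mathbf z}c_{\mathbf z}\chi_J(z_k)\chi_{J'}(z_{k+1})\Big|,$$

where $B_k$ is defined for $k\le K$. Then $A_0=0$, since $z_0$ is fixed. Taking $J=\emptyset$ shows that $A_{k+1}\le B_k\le2$.

The functions in Lemma S4(ii) have at most $d$ nonzero Fourier coefficients, each bounded by $2$. On level $k$, therefore,

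$$|\Delta|\le2d\,(h_kA_k+h_{k+1}B_k),$$

with no second term on the last level. Choose $k\le K$ to maximize $h_{k+1}B_k$. By (S4),

$$\|\Delta\|_\infty\le\Lambda h_{k+1}B_k.$$

By Lemma S4(i), some entry state of level $k$ with a task $(J,0,\chi_J)$ has $|\Delta|=\gamma\kappa\eta\,h_{k+1}B_k$ for both actions. That state has mass $w_k/(2d^2)$. By (S4) again,

$$\|\Delta\|_{2,\nu}\ge\sqrt{w_k}\,h_{k+1}B_k/\Lambda.$$

These two bounds and (S6) give

$$\|\Delta\|_\infty\le B_k^{1-\alpha}\big(\sqrt{w_k}\,h_{k+1}B_k/\Lambda\big)^\alpha\le2\|\Delta\|_{2,\nu}^\alpha.$$

In case (b), the margin sum has at most one term. Define $A\le2$ from the single key as above. Then $\|\Delta\|_\infty\le\Lambda hA$, while the tasks $(J,\chi_J,0)$ give $\|\Delta\|_{2,\nu}\ge\sqrt w\,hA/\Lambda$. The same calculation applies. ∎

### B.4 The Information Bound

*Proof of Theorem 2.* In both cases, let $h$ and $w$ be the height and mass of the last level, and put

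$$e_\star:=\sqrt w\,h/\Lambda=(h/\Lambda)^{1+\beta/2}.$$

**Sample size and exponent.** Set $\varepsilon:=e^{-m/20}$ in case (a) and $\varepsilon:=e_\star e^{-m/20}$ in case (b). Take $n:=\lceil\Lambda^2\varepsilon^{-2}\rceil$. In both cases $\log(1/\varepsilon)$ is a constant multiple of $m$. In case (b), define $\zeta$ by $\varepsilon^{-\zeta}=e^{m/100}$.

By Lemma S4(ii), $\mathcal F$ has diameter at most one and affine dimension $D=O(d^2)$. Hence $N(\varepsilon)\le(3/\varepsilon)^D$. The left side of (2) is then $O(m\gamma^{-28m})$, while $n\varepsilon^2\ge\gamma^{-32m}$. So (2) holds for large $m$.

In case (a), $\Sigma_{K+2}\le(1+q+q^2)\Sigma_K$ gives

$$\log(1/e_\star)=16Lm(1+\beta/2)(1+\sigma\Sigma_{K+2})\le\frac m{20}\cdot\frac{C_\star\Sigma_K}H.$$

In case (b),

$$\log(1/e_\star)=16Lm(1+\beta/2)\Big(1+\frac\sigma{1-q}\Big)\le\frac m{20}\cdot\frac{C_\star}{(1-q)H}.$$

In each case $e_\star\ge\varepsilon^x$ for the stated $x$.

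**A comparison experiment.** Draw the unknown keys independently and uniformly. Let $\mathbb P$ be the joint law of the keys, the learner's randomness, and the data. Define a second law $\mathbb Q$ by changing the rewards. In case (a), the prizes on levels $k\ge j$ are set to zero during round $j$. In case (b), all prizes are set to zero.

Consider case (a) under $\mathbb Q$. The prizes on level $k$ involve only $z_k$ and $z_{k+1}$. By induction, the data from rounds $1,\dots,j-1$ are independent of $(z_j,\dots,z_{K+1})$. The policies for round $j$ are chosen from those data. Hence a round-$j$ trajectory on a level $k\ge j$ is independent of $z_k$. Likewise, the output is independent of $z_{K+1}$. In case (b) under $\mathbb Q$, all data are independent of the key.

Two $\pm1$ variables with means $a,a'\in[-1/2,1/2]$ have KL divergence at most $\frac43(a-a')^2$. A removed prize on level $k$ thus contributes at most $6h_k^2\,\mathbf 1\{t(v,z_k)>\theta\}$ to the chain rule for $\operatorname{KL}(\mathbb Q\|\mathbb P)$. A trajectory starts on level $k$ with probability $w_k$ and makes at most two check visits in expectation. By independence and (S3), its expected contribution from that level is at most $12w_kh_k^2e^{-m/8}$.

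Summing over trajectories gives, in case (a),

$$\operatorname{KL}(\mathbb Q\|\mathbb P)\le12Kne^{-m/8}\le24K\Lambda^2e^{m/10-m/8}\to0.$$

In case (b), using $wh^2=\Lambda^2e_\star^2$,

$$\operatorname{KL}(\mathbb Q\|\mathbb P)\le12ne^{m/100}wh^2e^{-m/8}\le24\Lambda^4e^{m/100+m/10-m/8}\le24e^{-m/200}.$$

By Pinsker's inequality, the total variation distance between $\mathbb P$ and $\mathbb Q$ tends to zero, uniformly over learners.

**Estimation error.** Suppose two values of the last key differ in coordinate $i$. The entry task $(\{i\},\chi_{\{i\}},0)$ and (S4) show that any two corresponding optimal $Q$-functions are at least $2e_\star$ apart in $L^2(\nu)$. An estimate with error below $e_\star$ therefore determines the last key. Under $\mathbb Q$ this has probability at most $2^{-m}$.

**Regret.** The optimal value at each entry state of the last level is at least $2h/\Lambda$. Let $Z\ge0$ be the expected total prize that $\widehat\pi$ collects in the true MDP, starting from $\nu_0$ conditioned on that level. All other reward terms are nonpositive, so

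$$\operatorname{Reg}(\widehat\pi)\ge w\,(2h/\Lambda-Z).$$

Under $\mathbb Q$, the policy $\widehat\pi$ is independent of the last key. Thus (S3) gives $\mathbb E_{\mathbb Q}Z\le4he^{-m/8}$. By Markov's inequality, $\operatorname{Reg}(\widehat\pi)\ge wh/\Lambda\ge e_\star^2$ except with $\mathbb Q$-probability at most $4\Lambda e^{-m/8}$, which tends to zero.

Both lower bounds therefore hold together with $\mathbb P$-probability tending to one. For large $m$, some fixed choice of keys makes this probability at least $1/2$. ∎

## C Proof of the Minimax Characterization

*Proof of Theorem 3.* Theorem 2 gives both upper bounds on $x_K^\star$. Theorem 1 gives $x_K^\star\ge x_K$, since the case $K\varepsilon>1/4$ follows from boundedness. Solving (4) gives

$$x_K=\min\Big\{1,\ \frac\lambda{1+\lambda}\sum_{j=0}^{K-1}\Big(\frac q{1+\lambda}\Big)^j\Big\}. \tag{S7}$$

Indeed, the cap is reached only when $q>1$, and in that case the sequence stays at one.

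Let $N:=\lceil1/\lambda\rceil$. For $j<N$ we have $(1+\lambda)^{-j}\ge1/e$, so

$$x_K\ge\min\Big\{1,\ \frac{\lambda\,\Sigma_{\min(K,N)}}{e(1+\lambda)}\Big\}.$$

Suppose $K>N$. If $q^N\ge1/2$, then $\lambda\Sigma_N\ge1/2$. Otherwise $\Sigma_K\le\Sigma_N/(1-q^N)\le2\Sigma_N$. Since $2/(3H)\le\lambda\le2/(1-\alpha)$, the bound $x_K\ge c\min\{1,\Sigma_K/H\}$ follows in every case.

If $q>1$, each uncapped step of (4) increases the exponent by at least $\min\{\lambda,q-1\}/(1+\lambda)$. So $x_K=1$ for some finite $K$. For large $H$ we have $q>1+\lambda$, and the last term of (S7) shows that it suffices to take

$$K\ge1+\frac{\log(1+1/\lambda)}{\log q-\log(1+\lambda)}=\frac{\log H}{\log q}+O(1).$$

Conversely, $x_K^\star=1$ forces $C_\star q^K/(q-1)\ge H$. This proves (i).

If $q=1$, then $1-(1+\lambda)^{-K}\le x_K^\star\le C_\star K/H$, which proves (ii). If $q<1$, then $x_K\to\lambda/(\lambda+1-q)$, which proves (iii). ∎

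## D Failure of the Hard Continuation

*Proof of Theorem 4.* We build a six-state trap and repeat it at every scale. The trap uses the amplification of errors by weighted projection, as in Tsitsiklis and Van Roy (1996).

**The base MDP.** The states are $1,\dots,5$ and $\bot$, and transitions are deterministic. Both actions lead from $1$ to $3$ and from $2$ to $4$. The pair $(3,+)$ leads to $5$. Every other pair leads to $\bot$.

Action $+$ pays $0$. Action $-$ pays $-\bar c$ at states $4$ and $5$, where $\bar c:=1+4/\gamma$, and pays $-1$ elsewhere. Thus $Q^\star=\bar r$ and $G\ge1$. The rewards will be rescaled into $[-1,1]$ below.

Let $\delta:=\gamma/(6H)$. The restart weight is proportional to $\delta^2$ at state $3$ and to $1$ at every other state. Define

$$\mathcal L(\Delta):=\Delta(2,+)-\Delta(1,+)+\delta\,\Delta(3,+),$$

$$\mathcal F_0:=\{Q^\star+\Delta:\ \mathcal L(\Delta)\le0,\ \|\Delta\|_\infty\le\bar cH\}.$$

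**The soft path lies in $\mathcal F_0$.** Let $V_\tau\in[-\bar cH,0]$ be the soft-optimal state value, and let $\Delta_\tau:=Q_\tau^\star-Q^\star$. At each pair, $\Delta_\tau$ equals $\gamma V_\tau$ at the successor state. Put

$$a_1:=e^{-1/\tau},\qquad a_2:=e^{-\bar c/\tau},\qquad\varrho:=\frac{1+a_2}{1+a_1}\le1.$$

Then $V_\tau(5)-V_\tau(\bot)=\tau\log\varrho$. The inequality $V_\tau(4)\le V_\tau(3)$ is equivalent to $1+a_2\le\varrho^\gamma+a_1$. This holds because $\varrho^\gamma\ge\varrho\ge1-a_1+a_2$. Since also $\Delta_\tau(3,+)\le0$, we obtain $\mathcal L(\Delta_\tau)\le0$.

**An invariant set.** Call $Q=Q^\star+\Delta$ *trapped* if $\Delta$ equals one constant $t\in[-H,0]$ on all pairs leading to $\bot$, and $\Delta(3,+)<t-1$. The function $Q_\tau^\star$ is trapped for all large $\tau$. Indeed, take $t=\gamma V_\tau(\bot)$ and note that

$$\Delta_\tau(3,+)-t=\gamma\tau\log\varrho\to-2\qquad(\tau\to\infty).$$

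If $Q$ is trapped, its greedy action at state $3$ is $-$. So $\Delta':=\mathcal TQ-Q^\star$ equals $\gamma(t-1)$ at state $1$ and $\gamma t$ elsewhere. Hence

$$\mathcal L(\Delta')=\gamma(1+\delta t)\in[5\gamma/6,\gamma].$$

The pairs $(2,+)$, $(1,+)$, and $(3,+)$ receive occupancy only from restarts, so their weights are in the ratio $1:1:\delta^2$. The weighted projection of $\Delta'$ onto $\{\mathcal L\le0\}$ therefore subtracts $\frac13\mathcal L(\Delta')\,(1,-1,1/\delta)$ from these three coordinates and leaves the rest unchanged.

The result is bounded by $3H\le\bar cH$, so it also gives the projection onto $\mathcal F_0$. It equals $\gamma t$ on all pairs leading to $\bot$. At $(3,+)$ it is at most $\gamma t-5H/3<\gamma t-1$. The next iterate is therefore trapped.

**All scales.** Take disjoint copies $j\ge1$ of the base MDP. Multiply the rewards of copy $j$ by $s_j:=2^{-j}/\bar c$, and give it restart mass proportional to $s_j^\beta$. Let $\mathcal F:=\prod_j(s_j\mathcal F_0)$. This class is convex, compact, and bounded by $H$, and it contains $Q^\star$.

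Every occupancy gives each copy exactly its restart mass. This proves (ii), because the base restart distribution has full support. It also proves C4, because $G\ge s_j$ on copy $j$ and $\sum_{j:s_j\le u}s_j^\beta=O(u^\beta)$.

For $\Delta\in\mathcal F-\mathcal F$ and a pair $(s,a)$ in copy $j$, we have $|\Delta(s,a)|\le2\bar cHs_j$. Hence

$$\|\Delta\|_{2,\nu}^2\gtrsim s_j^\beta\,\Delta(s,a)^2\gtrsim|\Delta(s,a)|^{2+\beta}.$$

So C3 holds with exponent $2/(2+\beta)$. By boundedness it holds with every smaller exponent, which covers all $\alpha$ with $q\le1$.

On copy $j$, the function $Q_\tau^\star$ is $s_j$ times the base soft solution at temperature $\tau/s_j$. This proves (i). The iteration (5) acts separately on each copy and commutes with the scaling. For every $\tau>0$, some copy $j$ starts trapped and therefore remains trapped. Its error at $(3,+)$ exceeds $s_j$ in absolute value at every iteration, which proves (iii). ∎
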